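\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A lower bound on the input-dimension continuity coefficient of the classical capacity in the presence of a side channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shirokov proved that changing a channel with input dimension $d_A$ by $\varepsilon$ in the Bures distance changes its Holevo capacity by at most $\varepsilon\log d_A$ and its classical capacity by at most $2\varepsilon\log d_A$, up to dimension-free terms. His proof of the second bound also works when a fixed side channel is used in parallel. Erasure channels attain only the coefficient $1$.

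We show that the bound with a side channel does not hold with the coefficient $1$. For an absolute constant $c>0$ and every sufficiently small $\varepsilon$ we construct finite-dimensional channels, with arbitrarily large $d_A$, for which the joint classical capacity changes by at least $(1+c)\varepsilon\log d_A$.

The same is true of the joint Holevo capacity, so Shirokov's tight bound for that quantity is not stable under tensor products. The constant $c$ is very small, and the case without a side channel remains open.
\end{abstract}

\section{Introduction and preliminaries}

Shirokov \cite{Sh,Sh2} complemented the Leung--Smith continuity bounds \cite{LS} with bounds involving only the input dimension $d_A$. For channels $\Phi,\Psi:A\to B$ at Bures distance $\beta(\Phi,\Psi)\leq\varepsilon$, his bound for the Holevo capacity $\bar C$ has main term $\varepsilon\log d_A$ and is tight. His bound for the classical capacity $C$ has main term $2\varepsilon\log d_A$.

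The second bound is derived from Proposition 4 in \cite{Sh}, which allows an arbitrary conditioning system. Put the outputs of another channel $\Theta$ into that system and use the chain rule. This gives
\begin{equation}\label{upper}
|C_*(\Phi\otimes\Theta)-C_*(\Psi\otimes\Theta)|\leq 2\varepsilon\log(2d_A)+2g(\varepsilon),\qquad C_*=\bar C,\ C,
\end{equation}
for every finite-dimensional $\Theta$, where $g(\varepsilon)=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\log\varepsilon$. This form is the natural one for the telescopic method of \cite{LS}, in which one channel is replaced while all the others are held fixed.

How far can the coefficient $2$ of $\varepsilon\log d_A$ in (\ref{upper}) be lowered? The erasure channels used in \cite{Sh} show that it cannot go below $1$, and we know of no better published lower bound. We prove that it cannot go below $1+c$ for some $c>0$, whatever dimension-free term is added (Proposition \ref{main}). Our example needs a nontrivial $\Theta$.

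Such an example requires both an optimal code that is entangled and an upper bound on a regularized capacity that this code nearly attains. Hastings \cite{Has} showed that $\bar C$ is not additive. Unbounded gaps were obtained in \cite{W1}, and a small example built from flagged Clifford unitaries in \cite{Fang}. Nonadditivity of $C$ itself is due to Wang \cite{W2}; we know this result from its account in \cite{Sch}. We do not claim nonadditivity as new. We need a quantitative version of it for Pauli channels, which we prove directly in Sections 2 and 3. In Sections 4 and 5 we use it to make entanglement optimal in spite of a small probability of complete erasure. An erasure then costs $2\log d_A$ bits instead of $\log d_A$, and this raises the coefficient.

Several ideas in Section 2 are borrowed. Using the design of Nisan and Wigderson \cite{NW} in a hybrid argument follows Trevisan \cite{Tre}; see \cite{DPVR} for quantum side information and \cite{FHS} for uncertainty relations obtained from extractors. Amplification by products of many tests is in the spirit of \cite{BRW}, and estimating a sum through pairwise overlaps is in the spirit of \cite{TFKW}. Attaching a data register to a randomly measured control register recalls the rocket channel \cite{SS}.

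\medskip

All systems are finite-dimensional and logarithms are to base $2$. We write $H$ for the von Neumann entropy and $h$ for the binary entropy. The Bures distance $\beta(\Phi,\Psi)$ is the infimum of $\|V_\Phi-V_\Psi\|$ over Stinespring isometries with a common environment. Recall that $C(\Phi)=\lim_n n^{-1}\bar C(\Phi^{\otimes n})\geq\bar C(\Phi)$, and that ensembles of pure states suffice in the definition of $\bar C$ \cite{Wilde}.

The Hermitian Pauli operators $\sigma_v$ on $w$ qubits are labelled by $v\in\F_2^{2w}$. They satisfy $\sigma_u\sigma_v=(-1)^{[u,v]}\sigma_v\sigma_u$, where $[\cdot,\cdot]$ is the symplectic form. For $\Sigma\subseteq\F_2^{2w}$, let $\Pi_\Sigma$ be the linear map that keeps the $\sigma_v$ with $v\in\Sigma$ and sends the others to zero. If $\Sigma=v_0+S$ is a coset of a subspace $S$, then
$$
\Pi_\Sigma(X)=\E_{u\in S^\perp}(-1)^{[u,v_0]}\sigma_uX\sigma_u .
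$$
So in this case $\Pi_\Sigma$ is a contraction in both the operator norm and the trace norm. For a subspace $S$ and a state $\rho$ put
$$
\T_S(\rho)=\E_{v\in S}\,\sigma_v\rho\,\sigma_v,\qquad \rho_S=\Pi_S(\rho)=\T_{S^\perp}(\rho),\qquad D_\rho(S)=w-H(\rho_S)\geq0 .
$$
The \emph{deficit} $D_\rho(S)$ does not change when $\rho$ is conjugated by a Pauli operator. The \emph{rank} of $S$ is the rank of the symplectic form restricted to $S$.

\begin{lemma}\label{basic}
Let $\rho$ be a state, $\psi$ a pure state, and $S,S'$ subspaces.
\begin{enumerate}
\item[(a)] $H(\T_S(\psi))=\dim S-D_\psi(S)$.
\item[(b)] $2^{D_\rho(S)}\leq\sum_{v\in S}(\Tr\rho\sigma_v)^2\leq 2^{\dim S-\frac12\mathrm{rank}\,S}$.
\item[(c)] $D_\rho(S)\leq D_\rho(S+S')$, and $D_\rho(S)+D_\rho(S')\leq D_\rho(S+S')+D_\rho(S\cap S')$.
\item[(d)] If $\psi$ is bipartite with first marginal $\psi_1$, and $S$ and $S'$ act on the first and the second part respectively, then
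$$D_\psi(S\oplus S')\leq D_\psi(S)+D_\psi(S')+2H(\psi_1).$$
\end{enumerate}
\end{lemma}

\emph{Proof.} After a Clifford unitary, $S$ is generated by all Pauli operators on $k$ qubits and the $Z$ operators on $l$ further qubits. Thus $\dim S=2k+l$ and $\mathrm{rank}\,S=2k$. Let $\omega$ be the marginal state on these $k+l$ qubits, with the $l$ qubits dephased. Then $D_\rho(S)=k+l-H(\omega)$, and the sum in (b) equals $2^{k+l}\Tr\,\omega^2$. This proves (b).

For a pure state, each outcome of measuring the $l$ qubits leaves a pure state shared by the $k$ qubits and the remaining ones. Hence $H(\T_S(\psi))=k+H(\omega)$, which proves (a).

The difference $D_\rho(S+S')-D_\rho(S)$ is the relative entropy $H(\rho_{S+S'}\|\rho_S)$. The channel $\Pi_{S'}$ maps its arguments to $\rho_{S'}$ and $\rho_{S\cap S'}$, so (c) follows from data processing.

In (d), $D_\psi(S\oplus S')-D_\psi(S)-D_\psi(S')$ is the mutual information of $\Pi_S\otimes\Pi_{S'}(\psi)$, which is at most $2H(\psi_1)$. $\square$

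\medskip

For a random subspace $\mathcal S$ we write $D_\rho(\mathcal S)$ for the expected deficit, and $\mathcal S^n$ for the direct sum of $n$ independent copies acting on separate systems. Put
$$
\delta(\mathcal S)=\sup_{n,\rho}\ n^{-1}D_\rho(\mathcal S^n).
$$
Since $\rho$ can be replaced by its tensor powers, a bound $D_\rho(\mathcal S^n)\leq\alpha n+o(n)$ that is uniform in $\rho$ implies $\delta(\mathcal S)\leq\alpha$.

\section{Special trace norm estimate}

Let $q$ be a sufficiently large power of $2$, and put
$$
a=q^3,\qquad b=aq,\qquad m=8a,\qquad L=2^{q^2}.
$$
Let $T_1,\dots,T_a\subset\F_q^2$ be the graphs of the polynomials of degree at most $2$ over $\F_q$. Each has $q$ points, and any two share at most $2$ points. A \emph{seed} is one of the $L$ functions $y:\F_q^2\to\{0,1\}$. We regard $y|_{T_t}$ as an element of $\{0,1\}^q$.

Fix a map $\gamma:\{0,1\}^q\to\F_2^{2b}$ such that $|\E_u(-1)^{[z,\gamma(u)]}|\leq2^{-q/4}$ for all $z\neq0$. By Hoeffding's inequality, a random map fails this condition with probability at most $2\cdot4^b\exp(-2^{q/2-1})<1$. For independent uniform $u^1,\dots,u^m$, Fourier inversion gives
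\begin{equation}\label{spread}
\Pr[\gamma(u^1)+\dots+\gamma(u^m)=v]\leq4^{-b}+2^{-qm/4}=2\cdot4^{-b}.
\end{equation}

A \emph{cell} consists of registers $P_1,\dots,P_a$ of $b$ qubits each, and one register $Q_y$ of $a/2$ qubits for every seed $y$. We label the Pauli operators on $Q_y$ by $\F_2^a$, so that the basis vectors $e_t$ and $e_{t+a/2}$ label $X$ and $Z$ on its $t$-th qubit.

For $x\in\F_2^a$, let $\lambda_y(x)$ be the Pauli label on the cell whose component on $P_t$ is $x_t\gamma(y|_{T_t})$, whose component on $Q_y$ is $x$, and whose other components are zero. The maps $\lambda_y$ are linear and injective, and their ranges are linearly independent.

Take $n$ cells with seeds $\mathbf y=(y_1,\dots,y_n)$, and put $\lambda_{\mathbf y}=\bigoplus_j\lambda_{y_j}$. For $J\subseteq\{1,\dots,n\}$ define
$$
\Sigma^J_{\mathbf y}=\{\lambda_{\mathbf y}(x^1,\dots,x^n):\ x^j\neq0\text{ exactly for }j\in J\}.
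$$

\begin{property}\label{tn}
For every $n$, every state $\rho$ of $n$ cells and every $J$,
$$
\E_{\mathbf y}\,\|\Pi_{\Sigma^J_{\mathbf y}}(\rho)\|_1\leq\bigl(4a\,2^{-q/16}\bigr)^{|J|},
$$
where the seeds are independent and uniform.
\end{property}

\emph{Proof.} We may assume that $J$ contains all $n$ cells, since the others can be traced out. Split $\Sigma^J_{\mathbf y}$ into $a^n$ parts according to the position $t_j$ of the last nonzero bit of each $x^j$. Fix $(t_1,\dots,t_n)$. The corresponding part $\Sigma_{\mathbf y}$ is a coset of a subspace.

Apply $\Pi_{\Sigma_{\mathbf y}}$ to the sign of the Hermitian operator $\Pi_{\Sigma_{\mathbf y}}(\rho)$. The result is a Hermitian contraction $X_{\mathbf y}$ in the span of $\{\sigma_v:v\in\Sigma_{\mathbf y}\}$, and $\|\Pi_{\Sigma_{\mathbf y}}(\rho)\|_1=\Tr\rho X_{\mathbf y}$. So it suffices to prove
\begin{equation}\label{goal}
\|\E_{\mathbf y}X_{\mathbf y}\|^2=\|\E_{\mathbf y,\mathbf y'}X_{\mathbf y}X_{\mathbf y'}\|\leq\bigl(2^{3-q/8}\bigr)^n,
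\end{equation}
where $\mathbf y'$ is an independent copy of $\mathbf y$.

Condition on the restrictions $o_j$ and $o'_j$ of $y_j$ and $y'_j$ to the complement of $T_{t_j}$, and let $I=\{j:o_j\neq o'_j\}$. For $j\notin I$, condition also on the whole of $y_j$ and $y'_j$. The conditional expectation of $X_{\mathbf y}X_{\mathbf y'}$ is a product $YY'$ of two Hermitian operators. Here $Y$ is the average of $X_{\mathbf y}$ over the uniform variables $u_j=y_j|_{T_{t_j}}$, $j\in I$, and $Y'$ is defined in the same way.

Divide the qubits into four disjoint systems:
\begin{itemize}
\item $P$ consists of the registers $P_{t_j}$ of the cells $j\in I$;
\item $R$ consists of the registers $Q_y$ of the cells $j\in I$ for which $y$ extends $o_j$;
\item $R'$ is defined like $R$, with $o'_j$ in place of $o_j$;
\item $Z$ consists of all other qubits.
\end{itemize}
Every element of $\Sigma_{\mathbf y}$ has component $(\gamma(u_j))_{j\in I}$ on $P$ and component zero on $R'$. Its component on $Z$ lies in a subspace $\mathcal C$ that does not depend on the $u_j$ and has dimension at most $4an$. Indeed, for $j\in I$ and $t<t_j$, the string $y_j|_{T_t}$ takes at most four values as $u_j$ varies. For $j\notin I$, the seed is fixed and contributes at most $a$ dimensions.

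Expand $Y^m$ as an average of products of $m$ operators $X_{\mathbf y}$. We obtain
$$
Y^m=\sum_{c\in\mathcal C}\sigma_c\otimes\sum_v\pi(v)M_{c,v},\qquad M_{c,v}=\sigma_v\otimes B_{c,v}.
$$
Here $\sigma_c$ acts on $Z$, $\sigma_v$ on $P$, and $B_{c,v}$ on $R$. The distribution $\pi$ is that of the sum of $m$ independent copies of $(\gamma(u_j))_{j\in I}$, so $\max\pi\leq(2\cdot4^{-b})^{|I|}$ by (\ref{spread}). Each $B_{c,v}$ is an average of normalized partial traces of contractions, so $\|B_{c,v}\|\leq1$. The operator $(Y')^m$ has an analogous expansion, with the same $\pi$ and with operators $M'_{c',v'}$ acting on $PR'$.

Since $R$ and $R'$ are disjoint, $M_{c,v}M'_{c',v'}=(-1)^{[v,v']}M'_{c',v'}M_{c,v}$. The matrix $((-1)^{[v,v']})_{v,v'}$ has norm $2^{b|I|}$. Hence for unit vectors $\phi,\psi$,
\begin{align*}
\Bigl|\sum_{v,v'}\pi(v)\pi(v')\langle\phi|M_{c,v}M'_{c',v'}|\psi\rangle\Bigr|
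&=\Bigl|\sum_{v,v'}(-1)^{[v,v']}\bigl\langle\pi(v')(M'_{c',v'})^*\phi\,\big|\,\pi(v)M_{c,v}\psi\bigr\rangle\Bigr|\\
&\leq2^{b|I|}\sum_v\pi(v)^2\leq2^{(1-b)|I|}.
\end{align*}
Summing over $c$ and $c'$ gives $\|Y^m(Y')^m\|\leq2^{8an}2^{(1-b)|I|}$.

The Cordes inequality states that $\|A^sB^s\|\leq\|AB\|^s$ for $A,B\geq0$ and $0\leq s\leq1$ \cite[Th.IX.2.1]{Bh}. As $m=8a$ is even, it gives
$$
\|YY'\|=\bigl\||Y||Y'|\bigr\|\leq\|Y^m(Y')^m\|^{1/m}\leq2^n\bigl(2^{1-q/8}\bigr)^{|I|}.
$$
The events $j\notin I$ are independent, and each has probability $2^{q-q^2}\leq2^{1-q/8}$. Averaging over the conditioning proves (\ref{goal}). $\square$

\section{Random subspaces with bounded deficits and large intersection}

\begin{property}\label{pair}
There exist an integer $w$, a number $\iota\in(0,1)$ with $\iota^7w\geq10^{16}$, and independent random subspaces $\U,\V$ of $\F_2^{2w}$, each of constant dimension, such that
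$$
\dim\U=w,\qquad\dim(\U\cap\V)\geq\iota w,\qquad\delta(\U)\leq2,\qquad\delta(\V)\leq1 .
$$
\end{property}

\emph{Proof.} Let a \emph{block} consist of $r=2^{a/16}$ cells. It has $w=ra(b+L/2)$ qubits. Put $\iota=ra/(16w)$. For large $q$ we have $\iota\geq2^{-q^2-4}$, while $w\geq2^{q^3/16}$. Hence $\iota^7w\geq10^{16}$ for large $q$.

Identify $\F_2^a$ with $\F_{2^a}$, and let $\mathcal D\subset(\F_2^a)^r$ be a Reed--Solomon code of length $r$ and rate $15/16$. Each nonzero codeword has more than $r/16$ nonzero symbols. Put $\V=\lambda_{\mathbf y}(\mathcal D)$, with independent uniform seeds.

For every cell $j$ and every seed $y$, choose independently a uniformly random subspace $\mathcal K_{j,y}\subset\F_2^a$ of dimension $a/8$. Write $\lambda_{j,y}$ for $\lambda_y$ acting on cell $j$, and put $\U_0=\bigoplus_{j,y}\lambda_{j,y}(\mathcal K_{j,y})$. Let $\U$ be uniformly random among the $w$-dimensional subspaces containing $\U_0$. Then
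$$
\dim(\U\cap\V)\geq\dim\Bigl(\mathcal D\cap\bigoplus\nolimits_j\mathcal K_{j,y_j}\Bigr)\geq ra\left(\tfrac{15}{16}+\tfrac18-1\right)=\iota w .
$$

\emph{The bound for $\U$.} For a set $F$ of pairs $(j,y)$, let $W_F$ be the sum of the ranges of the corresponding maps $\lambda_{j,y}$. It has dimension $a|F|$. For $t,t'\leq a/2$, the vectors $\lambda_{j,y}(e_t)$ and $\lambda_{j',y'}(e_{t'+a/2})$ involve different $P$-registers. So their symplectic product is $1$ exactly when $(j,y,t)=(j',y',t')$. It follows that $\mathrm{rank}\,W_F\geq a|F|/2$.

A vector outside $\U_0$ lies in $\U$ with conditional probability at most $2^{-w}$. A nonzero vector of $\F_2^a$ lies in $\mathcal K_{j,y}$ with probability at most $2^{-7a/8}$. Therefore
$$
\Pr[v\in\U]\leq2^{-w}+\sum_F2^{-7a|F|/8}\,\mathbf 1_{W_F}(v).
$$
Multiply these bounds over $n$ blocks and expand the product. Each term is a multiple of the indicator of a direct sum, over the blocks, of subspaces $W_F$ and $\F_2^{2w}$. Dimensions and ranks add in such a sum. So Jensen's inequality and Lemma \ref{basic}(b) give
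$$
2^{D_\rho(\U^n)}\leq\sum_v\Pr[v\in\U^n]\,(\Tr\rho\sigma_v)^2\leq\bigl(1+(1+2^{-a/8})^{rL}\bigr)^n\leq3^n .
$$
The last step uses $rL\,2^{-a/8}\leq1/2$.

\emph{The bound for $\V$.} Take $q$ so large that $4a\,2^{-q/16}\leq2^{-32}$, and put $\zeta=2^{-r}$. For a state $\rho$ of $n$ blocks,
$$
\omega:=\rho_{\V^n}=\sum_J\Pi_{\V^n}\Pi_{\Sigma^J_{\mathbf y}}(\rho).
$$
A set $J$ of cells contributes only if its intersection with every block is empty or has more than $r/16$ cells. Let $\omega_F$ be the sum of the terms for which $J$ meets exactly the blocks in a set $F$. Proposition \ref{tn} gives
$$\E\|\omega_F\|_1\leq(2^r2^{-32r/16})^{|F|}=\zeta^{|F|}.$$

Write $\omega=\omega'+\omega''$, where $\omega'$ collects the $\omega_F$ with $|F|\leq3\zeta n$. Then
$$
\E\|\omega''\|_1\leq2^{-3\zeta n}(1+2\zeta)^n\leq(e^2/8)^{\zeta n}\longrightarrow0 .
$$
The operator $\omega'$ involves at most $\Lambda=2^{n(h(3\zeta)+3\zeta ar)}$ Pauli operators, so $\|\omega'\|\leq\Lambda2^{-nw}$.

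Let $\mathsf P$ be the spectral projector of $\omega$ for the eigenvalues above $2\Lambda2^{-nw}$. Then $\Tr\,\mathsf P\omega'\leq\frac12\Tr\,\mathsf P\omega$, and hence $\Tr\,\mathsf P\omega\leq2\|\omega''\|_1$. Consequently
$$
nw-H(\omega)=\Tr\,\omega\log(2^{nw}\omega)\leq\log(2\Lambda)+2nw\|\omega''\|_1 .
$$
Taking expectations and letting $n\to\infty$, we get $\delta(\V)\leq h(3\zeta)+3\zeta ar$. This is at most $1$ for large $q$. $\square$

\section{Capacity estimates in the presence of a side channel}

From now on $w,\iota,\U,\V$ are fixed as in Proposition \ref{pair}.

\subsection{The choice of an entangled input}

Consider pure states $\psi$ of two groups of $N$ blocks, for any $N$. Let $\U^N$ act on the first group and $\V^N$ on the second, and let $\psi_1$ be the marginal on the first group. Put
$$
G(\psi)=N^{-1}D_\psi(\U^N\oplus\V^N)-3,\qquad E(\psi)=N^{-1}H(\psi_1).
$$

\begin{lemma}\label{tangent}
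There are numbers $e_*\geq\iota^4w/256$ and $\nu\in[\iota/2,2]$ with the following properties.
\begin{enumerate}
\item[(a)] $G(\psi)\leq\frac14\nu e_*+\frac34\nu E(\psi)$ for every $N$ and every pure state $\psi$.
\item[(b)] Along some sequence $K\to\infty$ there are pure states $\psi$ of two groups of $K$ blocks, and subspaces $\mathcal H_A$ of dimension $d_A$ containing the support of $\psi_1$, such that
$$
K^{-1}\log d_A\to e_*,\qquad E(\psi)\to e_*,\qquad G(\psi)\to\nu e_* .
$$
\end{enumerate}
\end{lemma}

\emph{Proof.} We have $E\leq w$, and $G\leq2E$ by Lemma \ref{basic}(d). The standard maximally entangled state of two blocks is stabilized by the operators $\sigma_v\otimes\bar\sigma_v$. Its deficit for $\U\oplus\V$ is therefore $\E\dim(\U\cap\V)$, so it has $G\geq\iota w-3\geq\iota w/2$. Hence
$$\Gamma:=\sup_{E(\psi)>0}\frac{G(\psi)}{E(\psi)^{3/4}}\quad\text{satisfies}\quad\tfrac12\iota w^{1/4}\leq\Gamma\leq2w^{1/4}.$$

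Choose a maximizing sequence along which $E$ converges, and call the limit $e_*$. Since $G/E^{3/4}\leq2E^{1/4}$, we have $(\Gamma/2)^4\leq e_*\leq w$. Put $\nu=\Gamma e_*^{-1/4}$. The stated bounds on $e_*$ and $\nu$ follow. The right side of (a) is the tangent at $e_*$ to the concave function $\Gamma E^{3/4}$, which proves (a).

For (b), note that taking tensor powers does not change $G$ or $E$. Project a high tensor power of a member of the maximizing sequence onto a typical subspace of its first marginal, and normalize. This changes the state by $o(1)$ in trace norm, so it changes $G$ and $E$ by $o(1)$ by the Fannes inequality. The logarithm of the dimension of the typical subspace is $E+o(1)$ per block. A diagonal choice completes the proof. $\square$

\subsection{The channels}

Take $K$, $\psi$ and $\mathcal H_A$ from Lemma \ref{tangent}(b). For a probability vector $p=(p_1,p_2,p_3)$, let $S$ be the random subspace on the first group of $K$ blocks given by
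$$
S=\{0\}\ \ (\text{level }1),\qquad S=\U^K\ \ (\text{level }2),\qquad S=\F_2^{2Kw}\ \ (\text{level }3),
$$
where level $i$ has probability $p_i$. For $s\in(0,1)$, let $S'$ be the random subspace on the second group that equals $\V^K$ with probability $s$ (level ``on'') and $\{0\}$ otherwise (level ``off''). Define
$$
\Phi_p(\rho)=\E\ \T_S(\rho)\otimes|S\rangle\langle S|,\qquad\Theta(\rho)=\E\ \T_{S'}(\rho)\otimes|S'\rangle\langle S'| ,
$$
where the flags $|S\rangle$ are orthonormal, and so are the flags $|S'\rangle$. The input of $\Phi_p$ is restricted to $\mathcal H_A$. The input of $\Theta$ is not restricted.

Fix a Stinespring isometry for each level, and combine the three with coefficients $\sqrt{p_i}$ and orthogonal environments. This shows that
\begin{equation}\label{bures}
\beta(\Phi_p,\Phi_{p'})\leq\|\sqrt p-\sqrt{p'}\|_2 .
\end{equation}

\begin{property}\label{cap}
Put $\tau=s\nu$, $\xi=(1,\tau,-1)$ and $C_0=K(w-s\dim\V)$. For every $p$,
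\begin{equation}\label{lo}
\bar C(\Phi_p\otimes\Theta)\geq C_0+\bigl(\langle p,\xi\rangle-2/e_*-o(1)\bigr)\log d_A .
\end{equation}
If $p_3\leq\frac34\tau p_2$, then also
\begin{equation}\label{up}
C(\Phi_p\otimes\Theta)\leq C_0+\bigl(\langle p,\xi\rangle+2sp_3+3/e_*+o(1)\bigr)\log d_A .
\end{equation}
Here $o(1)$ refers to $K\to\infty$.
\end{property}

\emph{Proof.} The flags do not depend on the input. So the output Holevo quantity of an ensemble is the average of its values for fixed flags.

For (\ref{lo}), use the ensemble obtained from $\psi$ by applying a uniformly random Pauli operator to the second group. Its average state is $\psi_1\otimes2^{-Kw}I$. By Lemma \ref{basic}(a), its Holevo quantity for fixed $S,S'$ is
$$
(Kw-\dim S')+\bigl[H(\T_S(\psi_1))-\dim S+D_\psi(S\oplus S')\bigr].
$$
The first term has mean $C_0$. We bound the mean of the second term at each level of $S$.
\begin{itemize}
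\item At level 1 it is at least $H(\psi_1)$.
\item At level 2, concavity of the entropy, Lemma \ref{basic}(a) and $\delta(\U)\leq2$ give $\E H(\T_S(\psi_1))\geq Kw-2K$. So the mean is at least $sKG(\psi)-2K$.
\item At level 3 we have $D_\psi(S\oplus S')\geq D_\psi(S)=Kw-H(\psi_1)$. So the term is at least $-H(\psi_1)$.
\end{itemize}
Now (\ref{lo}) follows from Lemma \ref{tangent}(b).

For (\ref{up}), consider a pure-state ensemble for $n$ uses of $\Phi_p\otimes\Theta$. We bound the entropy of the average output, for fixed flags, by subadditivity. A use of $\Phi_p$ at level 1 contributes at most $\log d_A$, and any other use of either channel contributes at most $Kw$. By Lemma \ref{basic}(a),
\begin{equation}\label{red}
\bar C((\Phi_p\otimes\Theta)^{\otimes n})\leq n(C_0+p_1\log d_A-p_3Kw)+\sup_\phi\E\,D_\phi\Bigl(\bigoplus\nolimits_iS_i\oplus\bigoplus\nolimits_iS'_i\Bigr),
\end{equation}
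where $\phi$ ranges over pure inputs.

We claim that the last expectation can only increase if all the $S_i$ are given one common random level, and all the $S'_i$ another, independent one. This is the usual rearrangement inequality for supermodular functions. To check it, sample the copies of $\U^K$ and $\V^K$ in advance, so that each use selects a subspace from a fixed chain. Let $f(l,l')$ be the deficit as a function of the levels of two uses of the same channel, with everything else fixed. Lemma \ref{basic}(c) gives
$$f(l,l')+f(l',l)\leq f(l,l)+f(l',l').$$
So replacing their two independent levels by a common one does not decrease the expectation. The merged pair again selects from a chain, and the claim follows by induction.

Put $N=nK$ and $\mathcal E=H(\phi_1)\leq n\log d_A$. By Proposition \ref{pair}, Lemma \ref{tangent}(a) and Lemma \ref{basic}(d), the expected deficits at common levels are bounded as follows:
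$$
\begin{array}{c|cc}
 & \text{off} & \text{on}\\ \hline
\text{level }1 & 0 & N\\
\text{level }2 & 2N & 3N+\frac14\nu Ne_*+\frac34\nu\mathcal E\\
\text{level }3 & Nw-\mathcal E & Nw+N+\mathcal E
\end{array}
$$
Their weighted average is at most
$$
3N+p_3Nw+\tfrac14\tau p_2Ne_*+\bigl(\tfrac34\tau p_2-p_3+2sp_3\bigr)\mathcal E .
$$
By assumption the coefficient of $\mathcal E$ is nonnegative, so we may replace $\mathcal E$ by $n\log d_A$. Substitute the result into (\ref{red}), divide by $n$, and use $Ke_*=(1+o(1))\log d_A$. The resulting bound does not depend on $n$, which proves (\ref{up}). $\square$

\section{The lower bound on the continuity coefficient}

\begin{property}\label{main}
There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $C_*$ be $C$ or $\bar C$, and let $0<\varepsilon\leq\varepsilon_0$. For infinitely many $d_A$ there exist finite-dimensional channels $\Phi,\Psi:A\to B$ with input dimension $d_A$, and a finite-dimensional side channel $\Theta$, such that $\beta(\Phi,\Psi)\leq\varepsilon$ and
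$$
C_*(\Phi\otimes\Theta)-C_*(\Psi\otimes\Theta)\geq(1+c)\,\varepsilon\log d_A .
$$
In particular, the right side of (\ref{upper}) cannot be replaced by $\kappa\varepsilon\log d_A+f(\varepsilon)$ for any $\kappa<1+c$ and any real-valued function $f$.
\end{property}

\emph{Proof.} In Proposition \ref{cap} take $s=10^{-5}\nu$, so that $\tau=10^{-5}\nu^2\leq4\cdot10^{-5}$. Put
$$
p=\left(\tfrac12,\ \tfrac12-\tfrac\tau3,\ \tfrac\tau3\right).
$$
Then $p_3\leq\frac34\tau p_2$, so (\ref{up}) applies to $p$.

Regard $\xi$ as a random variable with distribution $p$, mean $\mu$ and standard deviation $\Delta$. We have $\mu=\frac12+\frac\tau6-\frac{\tau^2}3\in[\frac12,\frac12+\frac\tau6]$ and $\E\xi^2\geq\frac12+\frac\tau3$. Hence
$$
4\Delta^2\geq1+\tfrac23\tau-\tfrac19\tau^2\geq\left(1+\tfrac\tau4\right)^2,
$$
$$
\E(\xi-\mu)^3\geq\tfrac12\left(\tfrac12-\tfrac\tau6\right)^3-\tfrac1{16}-\tfrac83\tau\geq-3\tau .
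$$

Put $\alpha=\sqrt\tau/4$. For $0\leq t\leq\alpha$ define probability vectors $p(t)$ by
$$
\sqrt{p_i(t)}=\sqrt{p_i}\,\Bigl(\cos t+\frac{\xi_i-\mu}{\Delta}\sin t\Bigr).
$$
The right sides are positive, since $|\xi_i-\mu|\leq2$ and $\Delta\geq1/2$. They trace a great circle at unit speed. So (\ref{bures}) gives $\beta(\Phi_{p(t)},\Phi_{p(t')})\leq|t-t'|$. Moreover,
\begin{align*}
\langle p(\alpha)-p,\xi\rangle&=\Delta\sin2\alpha+\Delta^{-2}\,\E(\xi-\mu)^3\sin^2\alpha\\
&\geq\alpha\left[\left(1+\tfrac\tau4\right)\left(1-\tfrac\tau{24}\right)-3\tau^{3/2}\right]\geq\left(1+\tfrac\tau6\right)\alpha .
\end{align*}

We next bound the error terms in Proposition \ref{cap}. Since $s\leq\alpha/16$, we have $2sp_3\leq\alpha\tau/24$. Lemma \ref{tangent} and Proposition \ref{pair} give $e_*\alpha\tau\geq10^{-13}\iota^7w\geq120$, so $5/e_*\leq\alpha\tau/24$ as well. Apply (\ref{lo}) to $p(\alpha)$ and (\ref{up}) to $p$. For all sufficiently large $K$ in the sequence of Lemma \ref{tangent},
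\begin{equation}\label{gap}
\bar C(\Phi_{p(\alpha)}\otimes\Theta)-C(\Phi_p\otimes\Theta)\geq\left(1+\tfrac\tau{20}\right)\alpha\log d_A .
\end{equation}
As $\bar C\leq C_*\leq C$, the same inequality holds with $C_*$ in both places.

Finally, put $\varepsilon_0=\alpha\tau/60$ and $c=\tau/40$. Given $\varepsilon\leq\varepsilon_0$, divide $[0,\alpha]$ into $k=\lceil\alpha/\varepsilon\rceil$ equal intervals. Their length satisfies $\varepsilon/(1+\tau/60)\leq\alpha/k\leq\varepsilon$. By (\ref{gap}), the function $t\mapsto C_*(\Phi_{p(t)}\otimes\Theta)$ increases on one of these intervals by at least
$$\left(1+\tfrac\tau{20}\right)\frac\alpha k\log d_A\geq(1+c)\,\varepsilon\log d_A .$$
Let $\Psi$ and $\Phi$ be the channels at the left and right endpoints of that interval. $\square$

\begin{remark}\rm
The proof shows that a weighted sum of flag probabilities changes, per unit of Bures distance, by twice the standard deviation of the weights. For the erasure channel the weights are $1$ and $0$, which gives at most $1$. In our example the entangled code adds the weight $-1$ with probability $\tau/3$, which raises the variance by about $2\tau/3$. The gain that makes this code optimal moves the weight $0$ to $\tau$, which lowers the variance by only about $\tau/2$.
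\end{remark}

\begin{remark}\rm
By (\ref{upper}) and Proposition \ref{main}, the optimal coefficient in the presence of a side channel lies in $[1+c,2]$, for both $C$ and $\bar C$. For $\bar C$ without a side channel it equals $1$ by \cite{Sh}. We have not optimized $c$, which is of order $\iota^2$ or larger.

The input dimension of our $\Theta$ is polynomial in $d_A$ and is not counted in $d_A$. So Proposition \ref{main} does not decide whether the coefficient $1$ is valid for $C$ without a side channel. It does show that no argument which remains valid under tensoring with an arbitrary fixed channel can establish that coefficient.
\end{remark}

\end{document}
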